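# Easy Inference and Hard Training for Restricted Boltzmann Machines of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case cost of maximum likelihood training for a binary restricted Boltzmann machine on a given graph with $n$ vertices. The cost is measured against the treewidth $w$ of the visible interaction graph. With unrestricted parameters, training to additive error $n^{1-\kappa}$ is NP-hard for every $\kappa>0$, even when all degrees are at most three and $w\le 11$, so that exact inference takes linear time. At inverse-polynomial error it remains hard for samples that are limits of model laws. These instances use exponentially large weights and samples without full support. When parameters are bounded by $B$, we achieve error $\varepsilon$ in time $(nB/\varepsilon)^{O(2^w)}$, times a polynomial in the input length. Under the Exponential Time Hypothesis, the exponent $2^w$ is optimal up to a constant factor for every $w\ge11$, again at degree three. Without a parameter bound, training is polynomial at bounded width when hidden degrees are at most two, and on forests of bounded hidden degree. It is NP-hard for one hidden unit of unbounded degree.

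## 1 The model and the cost of training

Let $G$ be a bipartite graph with $n\ge2$ vertices, whose two sides index visible and hidden spins in $\{-1,1\}$. The restricted Boltzmann machine (RBM) on $G$ has one free real parameter for every vertex and every edge. Its visible law is

$$p_\theta(x)=\frac1{Z(\theta)}\exp\Big(\sum_i a_ix_i\Big)\prod_h 2\cosh\Big(c_h+\sum_{i\sim h}W_{ih}x_i\Big).\tag{1}$$

A sample is an explicit list of visible configurations, with empirical law $q$. The objective is

$$\ell_q(\theta)=\mathbb E_q\log p_\theta=-H(q)-\mathrm{KL}(q\Vert p_\theta).$$

To *train to error* $\varepsilon$ is to output a rational $\theta$ with $\ell_q(\theta)\ge\sup\ell_q-\varepsilon$. In *$B$-bounded training*, where $B\ge1$ is an integer, the supremum is taken over $\Vert\theta\Vert_\infty\le B$.

The *interaction graph* joins two visible vertices when they have a common hidden neighbor. Its treewidth $w$ is the *width* of $G$. The treewidth of $G$ itself is at most $w+1$. Variable elimination computes $Z(\theta)$ in $2^{O(w)}n$ arithmetic operations. Working with logarithms, it evaluates $\ell_q$ in polynomial time for fixed $w$, even when the parameters are written in binary. We supply a tree decomposition with the input; for fixed $w$ one can be found in linear time [14]. The length of the graph, decomposition and sample is $N$.

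**Theorem 1.** *Consider RBMs with maximum degree three and width at most $11$, with unrestricted parameters.*

*(a) It is NP-hard to distinguish $\inf_\theta\mathrm{KL}(q\Vert p_\theta)=0$ from $\inf_\theta\mathrm{KL}(q\Vert p_\theta)\ge n^{-7}$.*

*(b) For every fixed $\kappa\in(0,1]$, training to error $n^{1-\kappa}$ is NP-hard.*

*(c) Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm can take $G$ and independent samples from $p_{\theta^*}$ and return, with probability $2/3$, a parameter $\theta$ on $G$ with $\mathrm{TV}(p_\theta,p_{\theta^*})\le1/2$, in time polynomial in $n$ and the bit length of $\theta^*$.*

**Theorem 2.** *(a) For every RBM of width $w$ and $0<\varepsilon\le1$, $B$-bounded training to error $\varepsilon$ takes time $\mathrm{poly}(N)\,(nB/\varepsilon)^{O(2^w)}$, and the output satisfies $\Vert\theta\Vert_\infty\le B$.*

*(b) Assume the Exponential Time Hypothesis (ETH). There is $c>0$ such that, for every fixed $w\ge11$, no algorithm performs $B$-bounded training at width at most $w$ in time $\mathrm{poly}(N)\,(nB/\varepsilon)^{c2^w}$. This holds with maximum degree three and $\varepsilon=1$, even if the output may violate the bound $B$.*

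*(c) With maximum degree three, $\varepsilon=1$, $B\le\mathrm{poly}(n)$ and $w\le\log_2n$, $B$-bounded training is NP-hard.*

Thus $2^w$, the size of a table in exact inference, is the exponent in the cost of training. The next theorem shows that the hard instances of Theorem 1 need both cycles and hidden units of degree three.

**Theorem 3.** *Let the parameters be unrestricted and let $0<\varepsilon\le1$.*

*(a) If all hidden degrees are at most two, training to error $\varepsilon$ takes time $2^{O(w)}\mathrm{poly}(N,\log(1/\varepsilon))$.*

*(b) If $G$ is a forest with hidden degrees at most $d$, it takes time $\mathrm{poly}(N)\,(n/\varepsilon)^{O(d)}$.*

*(c) If $G$ is a star with a hidden center and arbitrarily many leaves, training to error $1$ is NP-hard.*

In the lower bounds the graph is known, and no parameter is tied to another or fixed in advance. All restrictions on a good parameter are imposed by the sample. The perfect fit in Theorem 1(a) is a limit, approached by weights of exponential magnitude and polynomial bit length.

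## 2 An algorithm for bounded parameters

We prove Theorem 2(a). Write $\varphi_f$ for the logarithm of the factor of (1) belonging to the vertex $f$. Then

$$\ell_q(\theta)=\sum_f\mathbb E_q\varphi_f-\log\sum_x\exp\sum_f\varphi_f(x).$$

A hidden neighborhood is a clique of the interaction graph. Hence $\varphi_f$ involves at most $w+1$ spins and $w+2$ parameters, and different factors have disjoint parameters. Restrict all parameters to multiples of $\delta$ in $[-B,B]$, where $1/\delta$ is an integer. This lowers the optimum by $O(n^2\delta)$.

Variable elimination expresses $\log Z$ as an expression tree with $O(n)$ nodes, in which each table $\varphi_f$ is one leaf. An internal node either adds two tables or applies log-sum-exp over one spin. Every table has at most $2^{w+1}$ entries, each of size $O(n^2B)$.

At every node, including the leaves, round the result by a fixed routine to multiples of $\delta$, with error at most $\delta$. Both operations are $1$-Lipschitz in each argument for the supremum norm, so the value at the root changes by $O(n\delta)$. Round the data terms $\mathbb E_q\varphi_f$ in the same way. The resulting objective is within $O(n\delta)$ of $\ell_q$ on the whole grid.

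This rounded objective can be maximized exactly. For each node and each rounded table attainable there, store the largest possible sum of the rounded data terms below that node, together with parameters attaining it. At a leaf, enumerate the $(2B/\delta+1)^{w+2}$ grid points. At an internal node, enumerate the stored tables, or pairs of tables, of its children. This is correct because the subtrees have disjoint parameters and influence the rest of the computation only through their tables. At the root, maximize the stored sum minus the rounded value of $\log Z$.

A node has at most $(O(n^2B/\delta))^{2^{w+1}}$ rounded tables. Taking $\delta$ to be a sufficiently small multiple of $\varepsilon/n^2$ proves the claim.

## 3 Balancing signs with few open equations

### 3.1 Vector partition

Call $v_1,\dots,v_m\in\mathbb Z^k$ *balanced* if $\sum_js_jv_j=0$ for some signs $s_j\in\{-1,1\}$. They have *precision* $L$ if all entries are less than $2^L$ in absolute value.

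**Lemma 4.** *Given a 3-CNF formula with $\nu$ clauses and an integer $k\ge1$, one can construct in time $\mathrm{poly}(\nu,k)$ at most $5\nu+1$ vectors in $\mathbb Z^k$, of precision $3\lceil\nu/k\rceil$, that are balanced exactly when the formula is satisfiable.*

*Proof.* Use one sign for each variable, one common sign $s_0$, and two private signs $s',s''$ for each clause. For a clause with literals $\lambda_1,\lambda_2,\lambda_3\in\{-1,1\}$, impose

$$\lambda_1+\lambda_2+\lambda_3+s'+s''-s_0=0.$$

By homogeneity we may take $s_0=1$. The equation is then solvable exactly when some literal equals $1$.

Divide the equations into $k$ groups of size at most $g=\lceil\nu/k\rceil$. Combine each group with the multipliers $1,7,\dots,7^{g-1}$. Each left side is an integer in $[-6,6]$, so successive reduction modulo $7$ shows that a combination vanishes only if all its members do. The combined coefficients are less than $7^g\le2^{3g}$ in absolute value. $\square$

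### 3.2 Switch systems

A *switch system* has stages $1,\dots,T$. A *plain* stage carries one real unknown $\xi_t$, and a *switch* carries three unknowns $\alpha_t,\beta_t,\gamma_t$. Equation $i$ requires a sum of unknowns, at most one from each stage, to equal $b_i\in\{0,1\}$. It is *open* on a specified nonempty interval $I_i$ of stages, which contains all the stages it uses. One of the equations is the empty equation $0=0$.

The *load* is the largest number of equations open at one stage. The *size* $Q$ is the number of equations plus the number of unknowns. An assignment is *admissible* if

$$\alpha_t(\gamma_t-\beta_t)\ge0\tag{2}$$

at every switch. It is *simple* if $\gamma_t=0$ and $\alpha_t\beta_t=0$ at every switch.

**Lemma 5.** *Given $m$ vectors in $\mathbb Z^k$ of precision $L$, one can construct in time $\mathrm{poly}(m,k,L)$ a switch system of load at most $k+8$ with the following properties.*

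*(i) If the vectors are balanced, it has a simple exact solution with all values at most $M=4^Lm(m+6)$ in absolute value.*

*(ii) If an admissible assignment satisfies every equation within $1/(4Q^2)$, the vectors are balanced.*

*Proof.* We first allow small integer coefficients. Write the entries as $v_{jl}=\sum_{e<L}v_{jle}2^e$ with digits in $\{-1,0,1\}$, and put $K=L+\lceil\log_2(m(m+6))\rceil$. Consider the equations

$$\begin{gathered}
u_0=1,\qquad u_i=2u_{i-1}\ \ (1\le i\le K),\qquad u_{K+j}=u_{K+j-1},\\
\sigma_j+\tau_j=u_{K+j},\qquad z_{j0}=\sigma_j-\tau_j,\qquad z_{je}=2z_{j,e-1}\ \ (1\le e<L),\\
\sum_{j,e}v_{jle}z_{je}=0\ \ (1\le l\le k),
\end{gathered}\tag{3}$$

where $1\le j\le m$. Balancing signs give an exact solution in which $(\sigma_j,\tau_j)$ is $(2^K,0)$ or $(0,2^K)$ according to $s_j$. Its values are bounded by $2^{K+L-1}\le M$.

Conversely, suppose that each equation in (3) holds within $1/4$ and that $\min(|\sigma_j|,|\tau_j|)\le1/4$ for all $j$. We have $u_0\ge3/4$ and $u_i-\frac14\ge2(u_{i-1}-\frac14)$ for $i\le K$. Hence $u:=u_K\ge2^{K-1}$. Put $s_j=1$ if $|\tau_j|\le1/4$, and $s_j=-1$ otherwise. Then $|z_{j0}-s_ju|\le(m+4)/4$, and induction gives

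$$|z_{je}-2^es_ju|\le\frac{2^e(m+5)-1}{4}.$$

The last line of (3) now yields

$$u\,\Big|\sum_js_jv_{jl}\Big|\le\frac{1+2^Lm(m+5)}4<2^{K-1}\le u.$$

The sum is an integer, so it vanishes. The initial doublings have made the unit $u$ larger than all accumulated errors.

*Ordering the unknowns.* Arrange them in blocks, in the order $u_0,\dots,u_K$, followed for each $j$ by

$$u_{K+j},\quad(\sigma_j,\tau_j),\quad z_{j0},\quad\dots,\quad z_{j,L-1}.$$

The $k$ equations in the last line of (3) are open throughout. Every other equation is open from its first block to its last. At most $k+3$ equations are open at any block.

*Removing the coefficients.* Move all unknowns to the left. Replace each unknown $\zeta$ by a chain $\zeta^1,\zeta^2,\dots$ with link equations $\zeta^e+\zeta^{e+1}=0$. Replace a term $\pm\zeta$ in (3) by a member of the appropriate parity, and a term $\pm2\zeta$ by two such members. Use each member at most once in this way; chains of length $O(k)$ suffice.

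The members of a chain occupy consecutive plain stages within its block, with one exception. The block of a pair $(\sigma,\tau)$ begins with three stages:

1. a switch with $(\alpha,\beta)=(\sigma^1,\tau^1)$;
2. a plain stage for $\tau^2$;
3. a switch with $(\alpha,\beta)=(\sigma^2,\tau^3)$.

These five members are used only in links. The rest of the $\sigma$-chain follows, and then the rest of the $\tau$-chain. Each switch receives an equation $\gamma=0$, open at that stage only. A link is open from the stage of one member to that of the other, and the empty equation is open at stage $1$. At most five new equations are open at any stage, so the load is at most $k+8$. The exact solution above extends along the chains, proving (i).

For (ii), let $\delta=1/(4Q^2)$ and identify $\zeta$ with $\zeta^1$. Each $\zeta^e$ is within $(Q-1)\delta$ of $(-1)^{e-1}\zeta$. Hence every equation of (3) holds within $Q^2\delta=1/4$.

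Suppose $\tau^1>3\delta$. Then $\tau^3>\delta$, so $\gamma-\beta<0$ at both switches of the block. Admissibility gives $\sigma^1,\sigma^2\le0$, and their link forces $|\sigma^1|\le\delta$. The case $\tau^1<-3\delta$ is symmetric. Thus $\min(|\sigma|,|\tau|)\le3\delta\le1/4$, and the first part of the proof applies. $\square$

## 4 Realizing the system at an observed center

The machine will have a distinguished visible unit $X$. The other visible units name an equation, and the log odds of $X$ evaluate its left side. Since an equation is named in binary, the width is only logarithmic in the load.

**Proposition 6.** *Given a switch system of size $Q$ and load at most $2^r$, where $r\ge4$, one can construct in time $\mathrm{poly}(Q,2^r)$ an RBM of maximum degree three, a path decomposition of its interaction graph of width at most $r+7$, and a sample of size at most $3Q$. The machine has $n\ge\max(Q,28\cdot2^{r+4})$ vertices. Put $\eta=1/(100Q^3)$.*

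*(i) If the system has a simple exact solution bounded by $M\ge1$, then for every $0<\varepsilon<1$ some $\theta$ satisfies*

$$\mathrm{KL}(q\Vert p_\theta)\le\varepsilon,\qquad\Vert\theta\Vert_\infty\le\mathrm{poly}(n)\,(M+\log(1/\varepsilon)).$$

*(ii) If some $\theta$ satisfies $|p_\theta(\omega)-q(\omega)|\le\eta$ at every sample point $\omega$, then an admissible assignment satisfies every equation within $1/(4Q^2)$.*

In this section visible units are written as bits, the bit $y$ standing for the spin $2y-1$. A hidden unit of degree two is a *pair unit*, and one of degree three is a *triple unit*.

### 4.1 A local code for the equations

Greedy coloring of the intervals gives each equation an address in $\{0,1\}^r$, so that equations with intersecting intervals have different addresses. The *code* of equation $i$ has three parts.

- The bits $A$ record its address.
- For $0\le t\le T+1$, a two-bit phase $P_t$ records whether $t$ is *before*, *inside* or *after* $I_i$.
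- At a plain stage, $Y_t$ records whether $\xi_t$ occurs in the equation. At a switch, $(Y_t,Z_t)$ is $(1,0)$, $(0,1)$, $(1,1)$ or $(0,0)$ according as the equation contains $\alpha_t$, $\beta_t$, $\gamma_t$ or none of them.

The *scopes* are the sets of bits $(A,P_{t-1},P_t)$ for $1\le t\le T+1$ and $(A,P_t,Y_t,Z_t)$ for $1\le t\le T$, with $Z_t$ omitted at plain stages. A pattern on a scope is *allowed* if it occurs in some code. The *entry pattern* of $i$ is its pattern $(A,\text{before},\text{inside})$ at the first stage of $I_i$. It occurs in no other code.

**Lemma 7.** *A string whose patterns on all scopes are allowed is a code.*

*Proof.* Its phases start at *before* and end at *after*, never move backwards, and cannot skip *inside*. The string therefore contains the entry pattern of some equation $i$. At each $t\in I_i$, this is the only open equation with its address. By induction, the phase following $t$ agrees with the code of $i$, so all phases do. The bits $Y_t,Z_t$ agree with that code on $I_i$ for the same reason, and they vanish elsewhere. $\square$

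### 4.2 The machine and the sample

Start with the center $X$ and the code bits. At a plain stage, attach a pair unit to $\{X,Y_t\}$. At a switch, attach a triple unit to $\{X,Y_t,Z_t\}$.

For every pattern on every scope, let $\lambda_1,\dots,\lambda_s$ be the literals whose product is its indicator. Add visible bits $D_2,\dots,D_s$ with intended values

$$D_2=\lambda_1\lambda_2,\qquad D_e=D_{e-1}\lambda_e\quad(3\le e\le s).$$

Call $D_s$ the *detector* of the pattern. For each of these product gates, join the three pairs of its bits by pair units.

To obtain a path decomposition, keep $X$ and $A$ in every bag and pass through the scopes in order of $t$, alternating the two kinds. A scope together with $X$ has at most $r+5$ bits. Within a scope, treat its gates one at a time, retaining at most two consecutive bits $D_e$. Every hidden neighborhood then lies in a bag of size at most $r+7$.

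It remains to reduce the visible degrees. List the hidden units in the order of these bags. Replace each bit by a sequence of copies, one for each adjacent hidden unit, in that order. Join consecutive copies by new pair units. All degrees are now at most three. In the decomposition, keep only the current copy of each bit; passing to its next copy requires one extra place. Bags have size at most $r+8$, so the width is at most $r+7$.

The lower bounds on $n$ follow by counting. There are at least as many code bits as unknowns and at least as many detectors as equations. A single scope $(A,P_{t-1},P_t)$ contributes $2^{r+4}(r+3)$ gates, each with a new bit and three hidden units.

For an equation $i$ and $x\in\{0,1\}$, let $\omega(i,x)$ be the configuration with the code of $i$, center $x$, correct gate values, and equal copies of each bit. The sample contains $\omega(i,0)$ once and $\omega(i,1)$ exactly $2^{b_i}$ times. Thus

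$$\log_2\frac{q(\omega(i,1))}{q(\omega(i,0))}=b_i.\tag{4}$$

### 4.3 Why a close fit solves the system

Fix any $\theta$ and put

$$\Lambda_i=\log_2\frac{p_\theta(\omega(i,1))}{p_\theta(\omega(i,0))}.$$

Only factors involving a copy of $X$ contribute. The biases of these copies and the pair units between them contribute a constant independent of $i$. The pair unit at a plain stage contributes a function of one bit, which we write as a constant plus $\xi_tY_t$.

Let a triple unit have weight $W$ on its edge to the center. Its contribution is

$$f_{Y_tZ_t}=f(\mu_0+\mu_1Y_t+\mu_2Z_t),\qquad f(s)=\log_2\frac{\cosh(s+W)}{\cosh(s-W)},$$

for some real $\mu_0,\mu_1,\mu_2$. Define

$$\alpha_t=f_{10}-f_{00},\qquad\beta_t=f_{01}-f_{00},\qquad\gamma_t=f_{11}-f_{00}.$$

The function $f$ is monotone, since $\tanh(s+W)-\tanh(s-W)$ has the sign of $W$. Both $f_{10}-f_{00}$ and $f_{11}-f_{01}$ therefore have the sign of $W\mu_1$. This is (2), so the assignment is admissible.

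Give the empty equation the index $0$. Its bits $Y_t,Z_t$ all vanish, so $\Lambda_0$ is the sum of all the constants. Hence $\Lambda_i-\Lambda_0$ is exactly the left side of equation $i$ under this assignment.

Now assume the hypothesis of (ii). Each sample point has mass at least $1/(3Q)$, so $|p_\theta/q-1|\le3Q\eta$ there. Since $|\log_2(1+y)|\le2|y|$ for $|y|\le1/2$, equation (4) gives $|\Lambda_i-b_i|\le12Q\eta$. Every equation consequently holds within $24Q\eta\le1/(4Q^2)$. This proves (ii) for all parameters, whatever their size.

### 4.4 Why a solution gives a close fit

We specify the logarithm of the unnormalized law, up to an additive constant. For spins $s,s'$,

$$\log\cosh(ts\pm ts')=\tfrac12\log\cosh(2t)\,(1\pm ss').\tag{5}$$

A pair unit can therefore produce any coupling $J$ with weights at most $|J|+1$ in absolute value. Together with visible biases, the pair units produce any quadratic polynomial whose cross terms lie on their pairs. Also, $\log(1+e^S)=S/2+\log2\cosh(S/2)$. Hence a triple unit and visible biases produce $\log(1+e^S)$ for any affine function $S$ of its three bits. Each term below uses the copies adjacent to the relevant hidden unit, and a linear term may use any copy.

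Take a simple exact solution, and put $\varepsilon_0=\varepsilon/2$ and $\Gamma=M+\log(n/\varepsilon_0)$. At a plain stage use the term $(\log2)\,\xi_tXY_t$. At a switch with $\beta_t=0$ use $\log(1+e^S)$, where

$$S=(\log2)\,\alpha_tX+\Gamma(2Y_t-2Z_t-1).$$

Here $S\ge\Gamma-M$ when $(Y_t,Z_t)=(1,0)$, and $S\le M-\Gamma$ otherwise. The term thus equals

$$\big((\log2)\,\alpha_tX+\Gamma\big)\,\mathbf 1\{(Y_t,Z_t)=(1,0)\}$$

plus an error in $[0,\varepsilon_0/n]$. At any other switch $\alpha_t=0$, and we exchange the roles of $(\alpha_t,Y_t)$ and $(\beta_t,Z_t)$.

At $\omega(i,x)$ these terms sum to $xb_i\log2+\rho_i$ plus an error in $[0,\varepsilon_0]$. The number $\rho_i\in[0,n\Gamma]$ does not depend on $x$. For every $i$, subtract $\rho_i$ times the detector of its entry pattern. Each sample point now has unnormalized weight between its multiplicity and $e^{\varepsilon_0}$ times its multiplicity. Let $\Psi\le\mathrm{poly}(n)\,\Gamma$ bound the absolute value of the sum of all terms chosen so far, over all configurations.

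We suppress the other configurations with a quadratic penalty $V$, the sum of the following terms.

- For each gate $c=ab$, take $ab-2ac-2bc+3c$. On bits this is zero when $c=ab$ and at least $1$ otherwise [12].
- For each pattern that is not allowed, take its detector.
- For consecutive copies $y,y'$, take $5n(y-y')^2$.

If some copies disagree, each gate term is still at least $-4$, so $V\ge5n-4n\ge1$. If all copies agree, Lemma 7 shows that $V=0$ at the sample points and $V\ge1$ elsewhere.

Subtract $(\Psi+n+\log(1/\varepsilon_0))V$. The total weight outside the sample is then at most $\varepsilon_0$. The total weight of all configurations is at most $e^{2\varepsilon_0}$ times the sample size. Hence $p_\theta\ge e^{-\varepsilon}q$ at every sample point, and $\mathrm{KL}(q\Vert p_\theta)\le\varepsilon$. All parameters satisfy the stated bound. This proves (i) and completes the proof of Proposition 6.

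## 5 The lower bounds

Apply Lemma 4, Lemma 5 and Proposition 6 to a formula with $\nu$ clauses, taking $r=\lceil\log_2(k+8)\rceil\ge4$. In time $\mathrm{poly}(\nu,k)$ we obtain a sample and an RBM with maximum degree three and width at most $r+7$. There are two cases.

- If the formula is satisfiable, then for every $0<\varepsilon<1$ some $\theta$ has
$$\mathrm{KL}(q\Vert p_\theta)\le\varepsilon,\qquad\Vert\theta\Vert_\infty\le\mathrm{poly}(n)\,\big(2^{6\nu/k}+\log(1/\varepsilon)\big).\tag{6}$$
- If it is unsatisfiable, every $p_\theta$ differs from $q$ by more than $\eta$ at some sample point. Pinsker's inequality, $Q\le n$ and $n>5000$ give
$$\mathrm{KL}(q\Vert p_\theta)\ge2\eta^2\ge n^{-7}.\tag{7}$$

To enlarge the gap, take $J$ disjoint copies of the machine and repeat each sample point in all of them. Degrees and width are unchanged, and the objective is the sum of $J$ objectives with separate parameters. Its supremum is $-JH(q)$ in the first case and at most $-JH(q)-Jn^{-7}$ in the second. Below, $n$ is the size of one copy.

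### 5.1 Unrestricted parameters

Take $k=1$, so that $r=4$ and the width is at most $11$. Equations (6) and (7) prove Theorem 1(a).

For (b), take $J=n^{\lceil9/\kappa\rceil}$. The permitted error $(Jn)^{1-\kappa}$ is at most $Jn^{-8}$, far below the gap. Evaluating the likelihood of a trained parameter decides the formula.

For (c), take $J=16/\eta^2$. Run the learner, up to its polynomial time bound, on independent samples from $q^{\otimes J}$.

Suppose the formula is satisfiable. Using (6) with $\varepsilon=2^{-n}$ and rounding gives a parameter $\theta^*$ of polynomial bit length with $\mathrm{KL}(q^{\otimes J}\Vert p_{\theta^*})\le2J2^{-n}$. Polynomially many samples from these two laws have exponentially close distributions. For large $n$, the learner therefore returns, with probability at least $0.6$, a parameter with $\mathrm{TV}(p_\theta,q^{\otimes J})\le0.6$.

If all $J$ factors of $p_\theta$ were farther than $\eta/2$ from $q$, multiplicativity of the Bhattacharyya coefficient would give

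$$\mathrm{TV}(p_\theta,q^{\otimes J})\ge1-e^{-J\eta^2/8}>0.8.$$

So some factor is within $\eta/2$ of $q$. Compute the probabilities of the sample points under each factor to accuracy $\eta/4$. Accept if, for some factor, all computed values are within $3\eta/4$ of $q$. A satisfiable formula is accepted with probability at least $0.6$, and an unsatisfiable formula is never accepted. This puts 3-SAT in RP.

### 5.2 Bounded parameters

Take $J=n^8$, and let $B$ be the bound in (6) for $\varepsilon=n^{-8}$, rounded up. Then $B\le\mathrm{poly}(\nu,k)\,2^{6\nu/k}$. If the formula is satisfiable, $B$-bounded training to error $1$ returns a value at least $-JH(q)-2$. Otherwise every parameter, bounded or not, has value at most $-JH(q)-n$. Such training therefore decides the formula.

Fix $w\ge11$ and take $k=2^{w-7}-8\ge2^{w-8}$, so that $r+7=w$. An algorithm as in Theorem 2(b) would decide satisfiability in time

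$$\mathrm{poly}(\nu)\,2^{6c\nu2^w/k}\le\mathrm{poly}(\nu)\,2^{1536c\nu}.$$

By the sparsification lemma [13], ETH implies that for some $\delta_0>0$ no algorithm decides 3-CNF formulas with $\nu$ clauses in time $\mathrm{poly}(\nu)\,2^{\delta_0\nu}$. Taking $c=\delta_0/1536$ proves (b).

For (c), take $k=\nu$. Now $B$ is polynomial. Since $n\ge2^{r+7}$, the width is at most $\log_2n$ and the likelihood can still be evaluated in polynomial time. This finishes the proof of Theorem 2.

## 6 Degree two and trees

We prove the three parts of Theorem 3 in order.

### 6.1 Hidden degree two

By (5), the visible laws are exactly the Ising laws $p_\lambda\propto e^{\lambda\cdot\phi(x)}$ on the interaction graph. Here $\phi$ lists the bits and the products of adjacent bits, and has at most $n$ entries. The objective is concave in $\lambda$, so it suffices to bound a near-maximizer.

Take any $\lambda$ with objective at least $-n\log2$; the point $\lambda=0$ qualifies. Let $x^*$ be a mode of $p_\lambda$, and define

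$$g_{\lambda'}(x)=\lambda'\cdot(\phi(x^*)-\phi(x)),\qquad M=N^2+n+\log(1/\varepsilon).$$

Every sample point has mass at least $1/N$, so $g_\lambda(x)\le-\log p_\lambda(x)\le N^2$ there. Consider the polyhedron of $\lambda'$ satisfying

$$g_{\lambda'}(x)=g_\lambda(x)\ \text{ if }g_\lambda(x)\le M,\qquad g_{\lambda'}(x)\ge M\ \text{ otherwise}.$$

It contains $\lambda$, its coefficients lie in $\{-1,0,1\}$, and its right sides lie in $[0,M]$. Cramer's rule on a minimal face gives a point with $\Vert\lambda'\Vert_\infty\le n!\,M$.

The objective equals $-\mathbb E_qg-\log\sum_xe^{-g(x)}$. Passing from $\lambda$ to $\lambda'$ leaves the first term unchanged. It increases the sum, which is at least $1$, by at most $2^ne^{-M}\le\varepsilon$. Thus the objective falls by at most $\varepsilon$.

The ellipsoid method maximizes a concave Lipschitz function on a box with a number of approximate evaluations polynomial in the dimension and in the logarithms of the box size, Lipschitz constant and inverse error [15]. Apply it with variable elimination as the evaluator, convert the couplings by (5), and rescale $\varepsilon$. This proves (a).

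### 6.2 Forests

Discard isolated hidden vertices and root every component at a visible vertex. The joint laws on the forest are exactly those given by positive root distributions and positive conditional tables along the edges. The objective is a sum of one term for each root and one term for each hidden unit $h$. The latter is the conditional log likelihood of the children of $h$ given its parent. It depends on at most $2d$ Bernoulli parameters, which occur in no other term.

Let $1/\delta=\lceil4n/\varepsilon\rceil$. For any $\pi\in(0,1)$, the interval $[(1-\delta)\pi,(1-\delta)\pi+\delta]$ contains an odd multiple $\pi'$ of $\delta/2$. This point lies in $(0,1)$ and satisfies

$$\pi'\ge(1-\delta)\pi,\qquad1-\pi'\ge(1-\delta)(1-\pi).$$

Rounding all parameters in this way retains at least a fraction $(1-\delta)^n$ of every joint probability. It therefore costs at most $\varepsilon/2$ in the objective. Searching this grid separately for each term proves (b).

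### 6.3 One hidden unit

We reduce from minimum bisection, which is NP-hard [16]. Take a graph with $2s$ vertices and $e\ge1$ edges, where $s$ is large. There is one sample point for each vertex. For every edge, include a coordinate equal to $1$ exactly at its endpoints. For every vertex, include $8s^2e$ coordinates equal to $1$ exactly at that vertex. Finally, repeat the whole list of coordinates $8s$ times.

Put $g_t(j)=t\log t-j\log j-(t-j)\log(t-j)$. The *cost* of a partition into two classes is the sum of $g_t(j)$ over both classes and all coordinates before repetition. Here $t$ is the class size and $j$ is the number of ones of that coordinate in the class. Let $C^*$ be the minimum cost.

The laws of the star are the mixtures of two positive product laws. A mixture probability is at most the larger component probability. Conversely, we may approach the equal mixture of the product laws fitted to the two classes. Hence

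$$8sC^*\le-2s\sup\ell_q\le8sC^*+2s\log2.$$

Training to error $1$ therefore determines $C^*$ within $1/2$.

For class sizes $t$ and $2s-t$, the vertex coordinates cost $8s^2e\,(\Phi(t)+\Phi(2s-t))$, where $\Phi(t)=tg_t(1)$ and $\Phi(0)=0$. For $t\ge2$,

$$\Phi''(t)=2\log\frac t{t-1}-\frac1{t-1}\ge\frac4{2t-1}-\frac1{t-1}\ge\frac1{2t}.$$

Thus $\Phi(t)+\Phi(2s-t)-2\Phi(s)\ge1/(4s)$ for integers $t\ne s$ in $[2,2s-2]$. The same holds for the remaining sizes when $s$ is large, by the bounds $1+\log(t-1)\le g_t(1)\le1+\log t$ applied at $t=2s-1$, $2s$ and $s$.

Unequal classes consequently cost at least $2se$ extra, while all edge coordinates together cost at most $2se\log2$. An optimal partition is therefore a bisection. Among bisections, each cut edge adds

$$2g_s(1)-g_s(2)\ge2\log2>1,$$

by convexity of $t\log t$. Knowing $C^*$ within $1/2$ determines the minimum bisection, which proves (c).

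## 7 Scope, prior work and verification

The AIM Boltzmann Machines list asks how to train sparsely connected RBMs efficiently [1, Problem 3.1]. Ferudun [2] showed that trees of hidden degree three can carry exponentially many local maxima, and left the complexity of training open. Our use of one observed center shared by many triple units comes from that construction. Theorem 3(b) shows that the trees of [2] can nevertheless be trained in polynomial time. Theorem 1 shows that hardness appears once cycles are permitted at constant width. The transition from hidden degree two to three matches the transition for local maxima found in [2, 3].

Earlier lower bounds have other sources. Long and Servedio [4] prove that general RBMs are hard to evaluate or simulate. Bresler, Gamarnik and Shah [5] derive hardness of parameter estimation from hardness of a partition function. The sparse-parity bound of Bresler, Koehler and Moitra [6] concerns an unknown graph and growing hidden degree, and Srebro [7] proves hardness of choosing a bounded-treewidth graph. In Theorem 1 the graph is given and inference is exact and fast. The law in Theorem 1(c) can even be estimated efficiently from its bag marginals; the difficulty is to find RBM parameters for it. Foroughmand-Araabi and Goliaei [9] study approximation of maximum likelihood on fixed phylogenetic trees, a different model in which hidden vertices are adjacent.

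Several ingredients are known. Section 2 adapts the propagation of rounded tables in de Campos's approximation scheme for marginal MAP [8], and enlarging a gap by copies is standard there too. Inequality (2) is a form of the constraints for tensors of nonnegative rank two [10, 11]. The gate penalty is Rosenberg's [12], and Lemma 4 is the usual digit-packing reduction. Parameter bounds of the kind used in Section 6.1 are familiar for maximum entropy distributions [17]. The main contributions here are the switch systems, their realization at degree three with width logarithmic in the load, and the resulting lower bounds.

The results are worst-case statements. The hard samples in Theorems 1 and 2 have small support, and the lower bounds let $B$ grow. We do not determine the complexity for constant $B$ or for a particular hardware graph. The constant $11$ has not been optimized, and the least width at which Theorem 1 holds remains open.

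All proofs are analytic and rely on no computation. They have not been formally verified or refereed.
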